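# A Tower of Hanoi Lower Bound for Model-Based Open-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based open-loop reinforcement learning combines rollouts on the true system with a backward pass through an inaccurate model. Its convergence guarantee is dimension-free, but requires a model error that is exponentially small in the horizon. We ask how much error *any* algorithm can tolerate. The task is to steer a noise-free, fully observed linear system of dimension $D$ to a target, using an action applied $T$ steps earlier. Each step has condition number at most $\kappa$ and is modeled with relative error at most $\delta$. Let $h$ be the least integer with $\delta(1+\kappa+\dots+\kappa^{h-1})\ge1$. Once $D$, $h$ and $T/h$ exceed absolute constants, the minimax number of rollouts needed to halve the distance to the target is $\min\{\Theta(D),\,2^{\Theta(T/h)}\}$. The lower bound covers all randomized algorithms and uses a perfectly conditioned quadratic objective. For $\kappa=1$, the hard dynamics are orthogonal and the exponent is $\Theta(\delta T)$.

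**Keywords:** Reinforcement learning, Open-loop control, Query complexity

## 1 Introduction

An approximate model can stand in for many experiments. Without one, estimating the Jacobians of a system takes a number of rollouts that grows with its dimension. Eberhard, Vernade and Muehlebach (2025) instead run Pontryagin's costate recursion through a model, along a trajectory of the true system. They prove that this method converges at a rate that does not depend on the dimension. Their hypothesis is demanding: the permitted error of the Jacobian $s$ steps after an action contains a factor $3^{-s}$ and the inverse condition numbers of all the steps in between.

It is natural to blame the algorithm for this. Each rollout reveals the true effect of every step on one state, and the costate recursion never uses these data to correct the model. A better method might remove the error step by step, at a cost polynomial in the horizon.

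We show that no such method exists in high dimension, even for linear systems. A model has its own horizon $h$, within which one backward pass gives an ascent direction. Beyond it, every further $O(h)$ steps double the worst-case number of rollouts. This continues until the cost is of order $D$, which is the cost of having no model. A recursive algorithm matches the bound up to the constant in the exponent, provided that $h\ge11$.

The hard instances need no noise, instability or nonconvexity, and one exact gradient would solve them. The difficulty is that testing a late step on a chosen state requires steering through all the earlier steps. Using the answer requires steering through them again. This is the recursion of the Tower of Hanoi, and our main technical work is to show that linear algebra cannot avoid its exponential cost.

**Related work.** Dereziński, Epperly and Meyer (2026) prove an $\Omega(D)$ bound for solving an orthogonal linear system from forward products, when no intermediate states are observed. Dodis and Puniya (2007) found an exponential recursion of the kind we use in Feistel networks with public intermediate values. Appendix A compares these and other results with ours and credits the techniques we borrow.

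## 2 Background

A *launch problem* has one action $u\in\mathbb R^D$, followed by $T$ uncontrolled steps and a terminal reward:
$$
x_0=u,\qquad x_t=F_tx_{t-1}\quad(t=1,\dots,T),\qquad J(u)\doteq-\tfrac12\|x_T-x^\star\|^2 .
$$
The learner knows the target $x^\star$ and a model $\tilde F_1,\dots,\tilde F_T$, but not the matrices $F_t$. A *rollout* of $u$ returns all states $x_{0:T}$ exactly. A *round* is a batch of rollouts, all chosen before any of them is answered. The learner may randomize and has unlimited computation. It *succeeds* if it outputs an action with $\|x_T-x^\star\|\le\frac12\|x^\star\|$.

We write $\bar\sigma$ and $\underline\sigma$ for the largest and smallest singular values, $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_X$ for the orthogonal projection onto $X$. Fix known parameters $\kappa\ge1$ and $\delta\in(0,1)$.

**Assumption 1.** Every $F_t$ is invertible, with $\bar\sigma(F_t)\le\kappa\,\underline\sigma(F_t)$ and $\|\tilde F_t-F_t\|\le\delta\,\underline\sigma(F_t)$.

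Eberhard et al. measure model error on the same scale. For the single action of a launch problem, their Assumption 2 is guaranteed when $\delta\le\gamma\,3^{-T}\kappa^{-(T-1)}$ for a constant $\gamma<1$.

**The horizon of a model.** Define
$$
S(n)\doteq\sum_{i=0}^{n-1}\kappa^i,\qquad h\doteq\min\{n:\delta S(n)\ge1\}.
$$
Thus $h=\lceil1/\delta\rceil$ if $\kappa=1$, and $h=\lceil\log_\kappa(1+(\kappa-1)/\delta)\rceil$ otherwise. Note that $S(kn)\ge kS(n)$ for positive integers $k$.

A standard perturbation estimate explains this definition. The costates obey $\lambda_{t-1}=F_t^\top\lambda_t$. If $\tilde F_t$ replaces $F_t$, their relative errors satisfy $e_T=0$ and $e_{t-1}\le(\kappa+\delta)e_t+\delta$. Hence $e_0\le\exp(\delta T)\,\delta S(T)$. For $T<h/2$ this is less than one, so the model gradient is an ascent direction. Our subject is what happens when $T$ is larger.

## 3 Method

We first state the bounds. We then describe the hard instances and an algorithm that matches them.

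### 3.1 Rollout complexity

Let $N^\star$ be the least number of rollouts with which some algorithm succeeds with probability at least $2/3$ on every launch problem satisfying Assumption 1. Throughout, $c\in(0,1)$ and $D_0$ are absolute constants.

**Theorem 2.** *For all $T\ge1$, $\kappa\ge1$, $\delta\in(0,1)$ and $D\ge D_0$,*
$$
N^\star\ \ge\ \min\bigl\{cD,\ 2^{\lfloor T/(24h)\rfloor}-1\bigr\}.
$$
*If $h\ge11$, then also $N^\star\le\min\{D,\ 2^{\lceil20T/h\rceil}\}$.*

The lower bound comes from a stronger statement, which also limits parallel algorithms. Put
$$
\ell\doteq\min\{12h,\ \lceil\pi/(2\delta)\rceil\},\qquad m\doteq\lfloor T/\ell\rfloor .
$$

**Theorem 3.** *In each case below there is a distribution over launch problems that satisfy Assumption 1 and have $F_T\cdots F_1$ orthogonal, such that every algorithm of the stated kind outputs an action with $\|x_T-x^\star\|\ge0.99\,\|x^\star\|$ with probability at least $0.99$.*

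*(a) $D\ge D_0$, and the algorithm uses at most $cD$ rollouts in fewer than $2^{m/2}-1$ rounds.*

*(b) $D\ge20^mD_0$, and the algorithm uses fewer than $2^m-1$ rollouts.*

*Proof.* See Appendix B. ∎

Orthogonality of the product means that $J(u)=-\frac12\|u-u^\star\|^2$ for some $u^\star$.

*Proof of Theorem 2.* The lower bound follows from Theorem 3(a), because $m\ge2\lfloor T/(24h)\rfloor$. Rolling out a basis determines $F_T\cdots F_1$, so $N^\star\le D$. The remaining bound is Theorem 5 below, started from $u=0$, whose trajectory is known without a rollout. ∎

### 3.2 The Hanoi instance

The construction starts with a planar system that makes a quarter turn while its model stays diagonal.

**Lemma 4.** *There are $2\times2$ matrices $\Phi_1,\dots,\Phi_\ell$ and diagonal models $\tilde\Phi_1,\dots,\tilde\Phi_\ell$ that satisfy Assumption 1, with $\Phi_\ell\cdots\Phi_1=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. If $\kappa=1$, the $\Phi_i$ are rotations.*

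*Proof.* If $\ell=\lceil\pi/(2\delta)\rceil$, take rotations by the angle $\pi/(2\ell)\le\delta$, each with model $I$. This case includes every $\kappa<1+2\delta$. Indeed, for such $\kappa$ we have $1\le\delta S(h)\le(e^{2\delta h}-1)/2$, so $\delta h>1/2$ and $\lceil\pi/(2\delta)\rceil\le12h$.

It remains to treat $\ell=12h$ with $\kappa\ge1+2\delta$. Use the classical three-shear identity
$$
\begin{pmatrix}0&-1\\1&0\end{pmatrix}=\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
$$
Let $\Lambda\doteq\operatorname{diag}(1,\kappa)$ and $s\doteq1/(2h\kappa^h)\le1/(2S(h))\le\delta/2$. The middle shear is a product of $4h$ factors:
$$
\begin{pmatrix}1&0\\1&1\end{pmatrix}=\Lambda^h\begin{pmatrix}1&0\\s&1\end{pmatrix}^{2h}\Lambda^{-h}.
$$
Model $\Lambda^{\pm1}$ exactly, and model each small shear by $I$. A small shear has singular values $\sigma$ and $1/\sigma$ with $1\le\sigma\le1+\delta/2$. Its condition number is therefore at most $1+2\delta\le\kappa$, and its model error is $s\le\delta/\sigma$. The outer shears are treated in the same way, with the coordinates exchanged and $s$ negated. ∎

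Let $d\doteq\lfloor D/2\rfloor$ and write the state as $(a,b)\in\mathbb R^d\times\mathbb R^d$. If $D$ is odd, the last coordinate is left unchanged by the dynamics and has target zero. For an orthogonal $d\times d$ matrix $H$, lift a planar matrix $\Phi$ to
$$
\Phi^H\doteq\begin{pmatrix}\Phi_{11}I&\Phi_{12}H^\top\\\Phi_{21}H&\Phi_{22}I\end{pmatrix}=\begin{pmatrix}I&0\\0&H\end{pmatrix}(\Phi\otimes I)\begin{pmatrix}I&0\\0&H\end{pmatrix}^{\!\top}.
$$
The lift preserves sums, products and singular values. The lift of a diagonal matrix does not depend on $H$.

A *level* consists of the $\ell$ lifted steps of Lemma 4, where the last step and its model are both followed by the orthogonal map $(a,b)\mapsto(b,-a)$. A level satisfies Assumption 1 and maps $(a,b)$ to $(Ha,H^\top b)$. Each half of every state inside it is a known linear combination of $a$, $b$, $Ha$ and $H^\top b$.

The Hanoi instance has at most $m$ levels, built from independent Haar-distributed matrices $H_1,H_2,\dots$ and padded with identity steps. Its model does not depend on these matrices. Indexing now by level, a rollout reveals exactly the two chains
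$$
a_j=H_ja_{j-1},\qquad b_j=H_j^\top b_{j-1}.\tag{1}
$$
The target is $x^\star=(w,0)$ for an independent Gaussian vector $w$.

**The recursion.** Suppose that $C_{j-1}$ rollouts suffice to find an input placing any prescribed vector at level $j-1$ of either chain. To obtain $a_j=y$:

1. Find an input with $b_{j-1}=y$.
2. Roll it out and read $b_j=H_j^\top y$.
3. Find an input with $a_{j-1}=H_j^\top y$.

The other chain is symmetric. Hence $C_j=2C_{j-1}+1$ with $C_0=0$, and $2^m-1$ rollouts solve the instance. Theorem 3(b) says that, in high dimension, one rollout fewer achieves almost nothing.

**Why the lower bound needs more.** After $n$ rollouts the learner knows each level on a subspace, which by chance contains a component of relative size about $\sqrt{n/D}$ of a random vector. In the direct induction these components grow geometrically with the number of levels, which is why part (b) needs such a large dimension. For part (a), we use only every second level to double the number of rounds. Each level in between *squares* the learner's correlation with the target and so returns it to chance size.

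### 3.3 Recursive steering

The same recursion gives an algorithm for all instances, including some nonlinear ones. Let $x_t=f_t(x_{t-1})$ with models $\tilde f_t$. For $h\ge11$, put $\nu\doteq\lfloor(h-1)/10\rfloor\ge h/20$ and $k\doteq\lceil T/\nu\rceil$. Choose times $0=t_0<\dots<t_k=T$ with gaps at most $\nu$.

> **Algorithm 1:** $\operatorname{Steer}(i,y)$. Here $x_{0:T}$ always denotes the most recent trajectory.
>
> If $i=0$, roll out $u=y$. Otherwise, do the following twice:
>
> 1. Set $y_{t_i}\gets y$.
> 2. For $t=t_i,\dots,t_{i-1}+1$, solve $\tilde f_t(y_{t-1})=\tilde f_t(x_{t-1})+y_t-x_t$ for $y_{t-1}$.
> 3. Call $\operatorname{Steer}(i-1,y_{t_{i-1}})$.

**Theorem 5.** *Let $h\ge11$ and $f_t,\tilde f_t:\mathbb R^D\to\mathbb R^D$. Suppose there are $s_t>0$ such that $\tilde f_t-f_t$ is $\delta s_t$-Lipschitz and*
$$
s_t\|x-x'\|\le\|f_t(x)-f_t(x')\|\le\kappa s_t\|x-x'\|\quad\text{for all }x,x'.
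$$
*From any known trajectory, $\operatorname{Steer}(k,x^\star)$ uses $2^k\le2^{\lceil20T/h\rceil}$ rollouts and divides $\|x_T-x^\star\|$ by at least $4$.*

*Proof.* See Appendix C. ∎

For linear systems, Assumption 1 gives the hypothesis with $s_t=\underline\sigma(F_t)$.

## 4 Consequences

**Accuracy: the condition numbers cannot be removed.** Let $D\ge D_0$ and fix a budget of $n$ rollouts with $2\le n<cD$. By Theorem 2, solving all launch problems requires
$$
h>\frac{T}{24\log_2(2n+2)},
$$
while $h\ge\max\{11,\,20T/\lfloor\log_2n\rfloor\}$ suffices. For fixed $\kappa$ and large $T/\log n$, the largest tolerable model error is therefore
$$
\delta=\kappa^{-\Theta(T/\log n)}\quad\text{if }\kappa>1,\qquad\qquad\delta=\Theta\!\left(\frac{\log n}{T}\right)\quad\text{if }\kappa=1.
$$
On the objective $-\frac12\|u-u^\star\|^2$, the guarantee of Eberhard et al. gives a rollout count independent of $D$ and $T$. By Theorem 3, any such guarantee needs $\delta\le\kappa^{-\Omega(T)}$ when $\kappa>1$, whatever the algorithm. Their product of condition numbers can at best be replaced by a fixed power of it.

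**Efficiency: the model stops helping.** If $T\ge24h\lceil\log_2(D+1)\rceil$, then $cD\le N^\star\le D$. In the worst case, discarding the model and identifying the system is then optimal up to a constant factor. For orthogonal dynamics this already happens at $\delta=O(\log D/T)$. Theorem 3(a) also shows that parallel environments cannot bring the number of rounds below $2^{m/2}-1$, unless they perform more than $cD$ rollouts in total.

**Structure: time invariance does not help.** The exponential bound persists for time-invariant systems that receive an action at every step.

**Corollary 6.** *Let $D\ge D_0$. Consider systems $z_{t+1}=Fz_t+Bu_t$ with $z_0=0$, horizon $T+1$, action dimension $D$ and state dimension $(T+1)D$. Suppose $B$ is known and has orthonormal columns, the singular values of $F$ lie in $[1,\kappa]$, and a model with $\|\tilde F-F\|\le\delta$ is given. Halving the distance to a reachable target with probability $2/3$ takes at least $\min\{cD/(T+1),\,2^{m/2}-1\}$ open-loop rollouts in the worst case.*

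*Proof.* Take the instance of Theorem 3(a), and divide $F_t$ and $\tilde F_t$ by $\underline\sigma(F_t)$. These numbers do not depend on the $H_j$, so this only rescales the states by known factors. Split the state into $T+1$ registers, and set
$$
F(v_0,\dots,v_T)=(v_T,F_1v_0,\dots,F_Tv_{T-1}),\qquad Bu=(u,0,\dots,0).
$$
Define $\tilde F$ in the same way, and use the target $(0,\dots,0,x^\star)$.

At time $t\le T+1$, register $i$ holds $F_i\cdots F_1u_{t-1-i}$ if $i<t$, and zero otherwise. One rollout can thus be simulated by one round of $T+1$ launches. The last register ends at $F_T\cdots F_1u_0$, so a successful action sequence solves the launch problem. Now apply Theorem 3(a). ∎

## 5 Discussion

In launch problems, the value of a model is governed by the ratio $T/h$. Observed states allow a learner to plan beyond the model's horizon, but the usable horizon grows only logarithmically with the number of rollouts, until that number is comparable to the dimension. Since this holds for orthogonal dynamics, preventing the amplification of states and costates is not enough to prevent an exponential cost.

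**Limitations.** These are worst-case results. The constants in the two exponents of Theorem 2 do not match, and our proof gives only $c\approx10^{-10}$. A linear system can exhibit the exponential cost only if its dimension is exponentially large, since $D$ rollouts always suffice. The hardness also needs a delay between an action and its effect: if a known invertible input matrix acts on the whole state at the last step, one rollout suffices to correct the final state. Finding the sharp exponent for $\kappa=1$, and its dependence on the amount of intermediate actuation, remains open.

## Appendix A Related work

Combining real rollouts with model derivatives is common in iterative learning control and was analyzed for reinforcement learning by Abbeel et al. (2006). Agarwal et al. (2021) bound a planning regret, and Vemula et al. (2022) bound the suboptimality of such a method on linear-quadratic problems. Like Eberhard et al. (2025), these works give guarantees for particular algorithms.

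Chen and Hazan (2021) and Tsiamis et al. (2022) prove lower bounds for learning to control linear systems that are exponential in the dimension. They rely on instability or on poor controllability. Our bounds count noise-free rollouts with resets, and the map from action to final state is an isometry.

In transpose-free linear algebra (Halikias et al., 2026), a matrix is accessed through forward products only. Dereziński et al. (2026) show that a Haar-distributed system then needs $\lceil D/2\rceil$ products. Chen et al. (2026) determine the complexity for normal matrices in terms of their conditioning and an angular gap in the spectrum. These bounds do not survive the observation of intermediate states. Every rotation of $\mathbb R^D$ is a product of $\lceil\pi/\delta\rceil$ rotations within $\delta$ of the identity, and for $\delta\le1/11$ Theorem 5 solves the resulting launch problem with $O(1)$ rollouts.

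Dodis and Puniya (2007) show that a Feistel network with public round values can be inverted by forward queries, at a cost exponential in the number of rounds, and that superlogarithmically many rounds resist efficient attacks. We owe to their work the idea that this recursion can be unavoidable. Their argument is combinatorial and concerns exact inversion with unpredictable functions on bit strings. Our maps are predictable on the span of earlier queries, and we must exclude even weak correlation with the target, for up to $cD$ queries.

Several tools are borrowed. Lazy sampling of Haar matrices is standard (Lu, 2021; Dereziński et al., 2026). Alternating stages that make progress with stages that suppress error goes back to von Neumann (1956). Algorithm 1 arranges a variant of difference target propagation (Lee et al., 2015) in the pattern of a multigrid W-cycle (Hackbusch, 1985).

## Appendix B Proof of Theorem 3

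We strengthen the problem to a game that supports induction on the number of levels. Lemma 9 uses a level to double the number of rounds, and Lemma 10 uses a level to reduce the learner's correlation with the target. Theorem 11 combines them.

Fix integers $d,N\ge1$ and a number $\varepsilon\in(0,1/100]$. Put
$$
M\doteq\lfloor\varepsilon^2d/100\rfloor,\qquad\beta\doteq e^{-\varepsilon^2d/13},\qquad\beta_j\doteq(11\cdot2^j-10)\beta,
$$
so that $\beta_0=\beta$ and $\beta_j=2\beta_{j-1}+10\beta$. We assume $N\le M$. A *Gaussian matrix* is a $d\times N$ matrix with independent $\mathcal N(0,1/d)$ entries, and $\operatorname{col}$ denotes the column space.

**Lemma 7.**

*(a) Let $E$ have at most $M$ rows and at most $M$ columns. Suppose that each column, conditionally on the past in some filtration, is centered Gaussian with covariance $\preceq I/d$. Then $\|E\|\le\varepsilon$ except with probability $\beta$. In particular, this bounds $\|\Pi_XG\|$ for a Gaussian matrix $G$ and an independent subspace $X$ of dimension at most $M$.*

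*(b) The singular values of a Gaussian matrix lie in $[1-\varepsilon,1+\varepsilon]$ except with probability $\beta$.*

*(c) Let the columns $g_i$ of a Gaussian matrix $G$ be drawn in order. Let $X_1\subset X_2\subset\cdots$ have dimension at most $M$, with $X_i$ determined before $g_i$ is drawn. Let $Q$ have columns $\Pi_{X_i^\perp}g_i/\|\Pi_{X_i^\perp}g_i\|$. Except with probability $2\beta$,*
$$
\|AQ\|\le1.03\,(\|AG\|+\varepsilon\|A\|)\quad\text{simultaneously for all matrices }A.
$$
*The same holds if the process stops before all columns are used.*

*Proof.* (a) For fixed unit vectors $x,y$, successive conditioning gives $\mathbb E\exp(\lambda x^\top Ey)\le\exp(\lambda^2/(2d))$. Hence $\Pr(x^\top Ey>\varepsilon/2)\le e^{-\varepsilon^2d/8}$. The two unit spheres have $1/4$-nets of size at most $9^M$, and $\|E\|$ is at most twice the maximum of $x^\top Ey$ over these nets (Vershynin, 2018, Sec. 4.4). Finally, $81^Me^{-\varepsilon^2d/8}\le\beta$.

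(b) The singular values lie within $\sqrt{N/d}+t$ of $1$ except with probability $2e^{-dt^2/2}$ (Davidson and Szarek, 2001, Thm. II.13). Take $t=0.9\varepsilon$, and use $\varepsilon^2d\ge100N$.

(c) Extend an orthonormal basis of $X_1$ successively to bases of $X_2,X_3,\dots$. In these coordinates, the matrix $E$ with columns $\Pi_{X_i}g_i$ satisfies the hypothesis of (a). On the events of (a) and (b), we have $\|E\|\le\varepsilon$, and every column of $G-E$ has norm at least $1-2\varepsilon\ge1/1.03$. Since $Q$ is $G-E$ with its columns normalized, the bound follows. If the process stops early, complete it using the last subspace and then delete the extra columns. ∎

### B.1 The game

The game $(j,\tau,\rho)$ uses independent Haar matrices $H_1,\dots,H_j$. A query $(a_0,b_0)$ returns both chains (1) up to level $j$. The player has private randomness and may make at most $N$ queries in total.

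1. The player makes queries, with no limit on adaptivity, and then commits to a subspace $R\subset\mathbb R^d$ of dimension at most $\rho N$.
2. It receives a fresh Gaussian matrix $W$.
3. It makes $\tau$ further rounds of queries. Rounds may be empty.

Its *score* is $\|\Pi_{R+Y}W\|$, where $Y$ is the span of the vectors $a_j$ over all its queries, including those of step 1. The game is *$\eta$-hard* if every player scores more than $\eta$ with probability at most $\beta_j$. Transposing all the $H_i$ exchanges the chains, so hardness applies equally to the score defined by the vectors $b_j$.

Call $\rho$ *admissible* if $(\rho+2)N\le M$. For admissible $\rho$, the game $(0,0,\rho)$ is $\varepsilon$-hard by Lemma 7(a).

### B.2 Removing the last level

Fix a player for a game $(j,\tau',\rho)$ with $j\ge1$ and $\rho$ admissible. We sample $H\doteq H_j$ lazily, maintaining subspaces $U,V$ such that the isometry $H:U\to V$ has been determined. Each step below uses a fresh $g\sim\mathcal N(0,I/d)$.

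- A *forward step* on $a\notin U$ normalizes $\Pi_{U^\perp}a$ to $p$, normalizes $\Pi_{V^\perp}g$ to $q$, and sets $Hp=q$.
- A *backward step* on $b\notin V$ normalizes $\Pi_{V^\perp}b$ to $p$, normalizes $\Pi_{U^\perp}g$ to $q$, and sets $H^\top p=q$.

No step is needed when $a\in U$ or $b\in V$, respectively. Conditionally on its revealed part, a Haar matrix is a uniformly random isometry from $U^\perp$ to $V^\perp$, so these steps have the correct law. To answer a query, we obtain $a_{j-1}$ and $b_{j-1}$ from the first $j-1$ levels. We then step forward on $a_{j-1}$ and backward on $b_{j-1}$.

In Lemma 9 only, we also step backward on a basis of $R$ as soon as it is committed, without telling the player. In either case, let $U_0,V_0$ be the subspaces just before $W$ is drawn, and put $Z\doteq R+V_0$. The dimensions of $U$, $V$ and $Z$ never exceed $(\rho+2)N\le M$.

After $W$ is drawn, the forward steps take their vectors $g$ from a Gaussian matrix $G_f$, and we collect their vectors $q$ in a matrix $Q_f$. The backward steps are divided into one or two *groups* according to their round. Each group has its own Gaussian matrix $G$, and we collect its vectors $p$ and $q$ in matrices $P$ and $Q=H^\top P$. The final space $V$ contains $Y$. It is the orthogonal sum of $V_0$, $\operatorname{col}Q_f$ and the spaces $\operatorname{col}P$ of the groups.

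The subspace $Z$ and the matrices $W$ and $G_f$ are independent. Apply Lemma 7(b) to $W$, Lemma 7(a) to $\Pi_ZW$, $\Pi_ZG_f$ and $\Pi_{\operatorname{col}W}G_f$, and Lemma 7(c) to $Q_f$. Except with probability $6\beta$, this gives
$$
\|W\|\le1.01,\quad\|\Pi_ZW\|\le\varepsilon,\quad\|\Pi_ZQ_f\|\le2.1\varepsilon,\quad\|W^\top Q_f\|\le2.1\varepsilon.\tag{2}
$$

The next lemma bounds the two halves of the Hanoi recursion.

**Lemma 8.** *Suppose $(j-1,\tau,\rho')$ is $\eta$-hard and $\dim V_0+N\le\rho'N$ always holds.*

*(a) If a group consists of the backward steps of the first $\tau$ rounds, then $\|P^\top W\|\le\eta$ except with probability $\beta_{j-1}$.*

*(b) If a group consists of the backward steps of rounds $r,\dots,\tau'$, where $\tau'-r\le\tau$, then $\|\Pi_{V_0+Y}P\|\le1.03(\eta+\varepsilon)$ except with probability $\beta_{j-1}+2\beta$.*

*Proof.* In both parts we construct a player for $(j-1,\tau,\rho')$. It runs the given player and simulates level $j$ as above, using private randomness except where stated.

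(a) The new player draws $G_f$ in advance and commits to $V_0+\operatorname{col}G_f$. It passes on the matrix it receives as $W$, and stops after $\tau$ rounds. A forward step enlarges $V$ by a column of $G_f$, and a backward step enlarges it by a vector $b_{j-1}$. After these rounds, therefore,
$$
\operatorname{col}P\subset V\subset V_0+\operatorname{col}G_f+\operatorname{span}\{b_{j-1}\text{ seen so far}\}.
$$
Thus $\|P^\top W\|$ is at most the new player's score on the $b$ chain.

(b) This time the new player draws $W$ itself. Its step 1 lasts until the first $j-1$ levels have answered round $r$. It then commits to $U_0$, and uses the matrix it receives as the group's matrix $G$, which has not yet been needed. Completing round $r$ takes no further query, and at most $\tau$ rounds remain.

Let $Y^-$ be the span of all vectors $a_{j-1}$. Hardness gives $\|\Pi_{U_0+Y^-}G\|\le\eta$ except with probability $\beta_{j-1}$. The map $H^\top$ sends $V_0+Y$ to $U_0+Y^-$ and $P$ to $Q$. By Lemma 7(c),
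$$
\|\Pi_{V_0+Y}P\|=\|\Pi_{U_0+Y^-}Q\|\le1.03(\eta+\varepsilon).\qquad∎
$$

**Lemma 9 (doubling).** *If $\rho$ is admissible and $(j-1,\tau,\rho+3)$ is $\eta$-hard, then $(j,2\tau+1,\rho)$ is $(3\eta+5\varepsilon)$-hard.*

*Proof.* Make the backward steps on a basis of $R$. Then $R\subset V_0=Z$ and $\dim V_0\le(\rho+2)N$. Use an early group $P_e$ for rounds $1,\dots,\tau$ and a late group $P_l$ for rounds $\tau+1,\dots,2\tau+1$. We have $R+Y\subset V_0+Y\subset V$ and
$$
\Pi_V=\Pi_{V_0}+Q_fQ_f^\top+P_eP_e^\top+P_lP_l^\top .
$$
By (2) and both parts of Lemma 8, the score is at most
$$
\begin{aligned}
\|\Pi_{V_0+Y}\Pi_VW\|&\le\|\Pi_{V_0}W\|+\|Q_f^\top W\|+\|P_e^\top W\|+\|\Pi_{V_0+Y}P_l\|\,\|W\|\\
&\le\varepsilon+2.1\varepsilon+\eta+1.05(\eta+\varepsilon)\ \le\ 3\eta+5\varepsilon .
\end{aligned}
$$
The exceptional probability is at most $2\beta_{j-1}+8\beta\le\beta_j$. ∎

Doubling increases $\eta$ and uses up part of the allowance $\rho$. One further level repairs both losses.

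**Lemma 10 (repair).** *If $(j-1,\tau,3)$ is $\eta$-hard with $\eta\le1/4$, then $(j,\tau,\rho)$ is $(2\eta^2+5\varepsilon)$-hard for every admissible $\rho$.*

*Proof.* Make no steps on $R$, so that $\dim V_0\le2N$. Put the backward steps of all $\tau$ rounds in one group $P$. Both parts of Lemma 8 apply to this group. Except with probability $2\beta_{j-1}+8\beta\le\beta_j$, we have (2) and
$$
\|P^\top W\|\le\eta,\qquad\theta\doteq\|\Pi_{V_0+Y}P\|\le1.03(\eta+\varepsilon)\le0.27 .
$$

Let $v=r+y$ be a unit vector, with $r\in R$ and $y\in Y$. Since $Y\subset V$, we can write $y=v_0+Q_f\alpha+P\xi$ with $v_0\in V_0$. The vector $y-v_0$ lies in $V_0+Y$, so
$$
\|\xi\|=\|P^\top(y-v_0)\|\le\theta\sqrt{\|\alpha\|^2+\|\xi\|^2}.
$$
Solving for $\|\xi\|$ gives
$$
\|\xi\|\le1.1(\eta+\varepsilon)\|\alpha\|\le0.3\|\alpha\|.\tag{3}
$$

Put $z\doteq r+v_0\in Z$ and $s\doteq\sqrt{\|z\|^2+\|\alpha\|^2}$, so that $v=z+Q_f\alpha+P\xi$. By (2), $\|z+Q_f\alpha\|^2\ge(1-2.1\varepsilon)s^2$. Together with (3), this yields
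$$
1=\|v\|\ge0.98s-0.3s=0.68s .
$$
Consequently,
$$
\|W^\top v\|\le\varepsilon\|z\|+2.1\varepsilon\|\alpha\|+\eta\|\xi\|\le\frac{3.1\varepsilon+1.1\eta(\eta+\varepsilon)}{0.68}\le2\eta^2+5\varepsilon .
$$
The score is the maximum of the left-hand side over all such $v$. ∎

### B.3 Completing the proof

**Theorem 11.** *Let $j\ge0$.*

*(a) If $\varepsilon\le1/2000$ and $8N\le M$, then $(j,\,2^{\lceil j/2\rceil}-1,\,0)$ is $23\varepsilon$-hard.*

*(b) If $(3j+2)N\le M$, then $(j,\,2^j-1,\,0)$ is $(4\cdot3^j\varepsilon)$-hard.*

*Proof.* (a) We show by induction that $(2i,2^i-1,6)$ is $6\varepsilon$-hard. The case $i=0$ was noted in B.1. Given the claim for $i$, Lemma 9 shows that $(2i+1,2^{i+1}-1,3)$ is $23\varepsilon$-hard. Lemma 10 then gives the claim for $i+1$, because $2(23\varepsilon)^2+5\varepsilon\le6\varepsilon$. This covers both parities of $j$, and decreasing $\rho$ preserves hardness.

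(b) Apply Lemma 9 repeatedly. The game $(i,2^i-1,3(j-i))$ is $\eta_i$-hard, where $\eta_0=\varepsilon$ and $\eta_i=3\eta_{i-1}+5\varepsilon$. Hence $\eta_j=(3.5\cdot3^j-2.5)\varepsilon$. ∎

**Proof of Theorem 3.** Both statements are vacuous for $m=0$, so let $m\ge1$. Consider the Hanoi instance with $j\le m$ levels. An algorithm for it defines a player as follows. The player commits at once to $R=\{0\}$ and takes $w$ to be the first column of $W$. It answers each rollout with one query, as Section 3.2 permits. Finally, it submits the algorithm's output as one more query, in one more round.

Suppose that the score is at most $0.04$ and that $\|w\|\ge0.99$. The final vector $a_j$ lies in $Y$, so
$$
\|x_T-x^\star\|^2\ge\|w\|^2-\|\Pi_Yw\|^2\ge\|w\|^2-0.04^2\ge0.99^2\|x^\star\|^2 .
$$
If the game is $0.04$-hard, Lemma 7(b) shows that this holds except with probability $\beta_j+\beta\le11\cdot2^j\beta$. It remains to choose the parameters.

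(a) Take $\varepsilon=1/2000$, $N=\lfloor\varepsilon^2d/800\rfloor$ and $j=\min\{m,2N\}$. Choose $c$ and $D_0$ so that $cD+1\le N$ for all $D\ge D_0$. The player then makes at most $N$ queries. It also uses at most $2^{\lceil j/2\rceil}-1$ nonempty rounds. For $j=m$ this follows from the hypothesis, and for $j=2N$ it follows from $N\le2^N-1$. Theorem 11(a) applies, with $23\varepsilon<0.04$. The exceptional probability is at most $11\cdot4^Ne^{-800N/13}<0.01$.

(b) Take $\varepsilon=3^{-m}/100$, $N=2^m$ and $j=m$. The player makes at most $2^m-1$ queries. The condition $(3m+2)N\le M$ reads $d\ge10^6(3m+2)18^m$, which follows from $D\ge20^mD_0$ if $D_0$ is large enough. By Theorem 11(b), the game is $0.04$-hard. The exceptional probability is at most $11Ne^{-500N/13}<0.01$. ∎

## Appendix C Proof of Theorem 5

Dividing the state at time $t$ by $s_1\cdots s_t$ does not change the algorithm, so we may assume that every $s_t=1$. Then $\tilde f_t$ is continuous and satisfies
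$$
\|\tilde f_t(x)-\tilde f_t(x')\|\ge(1-\delta)\|x-x'\|.\tag{4}
$$
Its image is closed by (4) and open by invariance of domain. Hence $\tilde f_t$ is a bijection, and Algorithm 1 is well defined.

Since $10\nu<h$, we have $\delta S(2\nu)\le\delta S(10\nu)/5<1/5$. As $S(2\nu)$ is at least both $\kappa^\nu S(\nu)$ and $2\nu$, it follows that
$$
\delta S(\nu)\le\tfrac15\kappa^{-\nu},\qquad(1-\delta)^{-\nu}\le\tfrac{10}9 .\tag{5}
$$

We prove by induction that $\operatorname{Steer}(i,y)$ multiplies $\|x_{t_i}-y\|$ by at most $\omega\doteq\frac14\kappa^{-2\nu}$. For $i=0$ the new distance is zero. For $i\ge1$, consider one of the two repetitions. Let $x$ and $x'$ be the trajectories before and after it, and put $\Delta\doteq\|x_{t_i}-y\|$.

By (4) and (5), $\|y_t-x_t\|\le\frac{10}9\Delta$ for $t_{i-1}\le t\le t_i$. The equation defining $y_{t-1}$ gives
$$
f_t(y_{t-1})-y_t=(f_t-\tilde f_t)(y_{t-1})-(f_t-\tilde f_t)(x_{t-1}),
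$$
whose norm is at most $\frac{10}9\delta\Delta$. Therefore
$$
\|x'_t-y_t\|\le\kappa\|x'_{t-1}-y_{t-1}\|+\tfrac{10}9\delta\Delta .
$$
The induction hypothesis gives $\|x'_{t_{i-1}}-y_{t_{i-1}}\|\le\frac{10}9\omega\Delta$. Unrolling over at most $\nu$ steps and using (5), we obtain
$$
\|x'_{t_i}-y\|\le\tfrac{10}9\bigl(\kappa^\nu\omega+\delta S(\nu)\bigr)\Delta\le\tfrac{10}9\left(\tfrac14+\tfrac15\right)\kappa^{-\nu}\Delta=\sqrt\omega\,\Delta .
$$
Two repetitions give the factor $\omega\le1/4$. Finally, $\operatorname{Steer}(i,\cdot)$ uses exactly $2^i$ rollouts, and $k=\lceil T/\nu\rceil\le\lceil20T/h\rceil$. ∎
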